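\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\b{\beta}
\def\e{\varepsilon}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\FF{\mathbb{F}}
\def\cR{\mathcal{R}}
\def\cC{\mathcal{C}}
\def\ii{\mathrm{i}}

\title{\LARGE \bf On Counting Inputs for Multi-Parameter Ensemble Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic units that share a broadcast control usually differ in several parameters at once. For a scalar linear ensemble with one parameter, Li, Zhang, and Tie showed that uniform controllability amounts to separating the parameter values that have a common drift, at the price of one input for each. With more parameters such sets become infinite, and one must ask how many inputs a given task requires. In this paper, we answer this question for time-invariant linear ensembles in $\RR^n$ whose matrices are continuous on $[0,1]^d$, $d\geq2$, steered from the origin with errors measured in the uniform norm. When both the drift and the control matrix may be chosen, the least number of inputs that makes every polynomial profile of degree at most $k\geq1$ approximately reachable is exactly $\binom{k+d-1}{d-1}$ for odd $n$ and $\binom{k+d-2}{d-2}+1$ for even $n$. The least number that gives accuracy $\e$ on the unit Lipschitz ball has order $\e^{-(d-1)}$ and $\e^{-(d-2)}$, respectively, with constants independent of $n$. If the eigenvalues must be real, the odd-dimensional answers hold for every $n$. For a prescribed drift, diagonalizable or not, the number needed for accuracy $\e\leq1/2$ equals, within a factor $6^{d+1}n$, the largest number of $2\e$-separated parameter values that share an eigenvalue.
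\end{abstract}

\section{Introduction}
\label{sec:intro}
Many control tasks call for steering a large population with a few common signals. Examples are pulse design for inhomogeneous spins \cite{LK06}, stimulation of neurons \cite{LDR13}, and motion planning for robots with uncertain models \cite{BB12}. The members of such a population seldom differ in only one respect. Even a mechanical oscillator has a mass, a damping coefficient, and a stiffness. Since each independent input requires hardware, it matters how the number of inputs grows with the number of parameters.

For time-invariant linear ensembles with one parameter, controllability has been studied extensively through polynomial approximation \cite{HS14,LQ16,DS21,MCL21}. Helmke and Sch\"onlein \cite{HS14} observed that, in a uniformly controllable ensemble with $m$ inputs, at most $m$ members can share an eigenvalue. Li, Zhang, and Tie \cite{LZT} developed the method of \emph{separating points} for one parameter and real eigenvalues. They showed that a scalar ensemble is uniformly controllable exactly when its control fields span all functions on each level set of the drift, which is a rank condition on their \emph{ensemble controllability Gramian}. For $d\geq2$ parameters, the known results are impossibility theorems. Sch\"onlein and Helmke \cite{SH16} ruled out uniform controllability of real-analytic ensembles when $d\geq3$, or when $d\geq2$ and a branch of eigenvalues is real. Chen \cite{Chen} ruled out $L^p$-controllability, $2\leq p\leq\infty$, of all real-analytic ensembles with $d\geq2$. Further obstructions appear in \cite{DS21,DLJ}.

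These theorems do not say how much can be done with $m$ inputs, or whether a well-designed drift on a large state space can make $m$ small. In this paper, we determine how far the separation of points extends once the restrictions to one parameter and to real eigenvalues are lifted. We consider all continuous ensembles in $\RR^n$ indexed by $[0,1]^d$, $d\geq2$, starting at the origin, with unconstrained controls and with the uniform norm. The least possible numbers of inputs are as follows (Theorems \ref{thm:poly} and \ref{thm:lip}).
\begin{center}
\begin{tabular}{l|c|c}
Targets & $n$ odd, or real eigenvalues & $n$ even\\ \hline
Degree at most $k\geq1$, to any accuracy & exactly $\binom{k+d-1}{d-1}$ & exactly $\binom{k+d-2}{d-2}+1$\\
Unit Lipschitz ball, to accuracy $\e$ & order $\e^{-(d-1)}$ & order $\e^{-(d-2)}$
\end{tabular}
\end{center}
Thus the best drift resolves one parameter in the first case and two in the second, and the inputs must resolve all the others. Coupling, Jordan blocks, irregular dependence on the parameters, and a larger state dimension of the same parity cannot improve the table. The Lipschitz lower bounds rest on a quantitative form of the separation principle that holds for every continuous drift (Theorem \ref{thm:fixed}). It says that the number of inputs is comparable to the largest number of $2\e$-separated members with a common eigenvalue.

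We also need to know that many members always share some eigenvalue. For the level sets of a single-valued map, statements of this kind are the waist inequalities of Gromov \cite{Gro03}; see \cite{Kla,Kar,AHK} for the cube. Eigenvalues cannot in general be selected continuously, and we need bounds that do not depend on $n$. We therefore prove a version for roots of polynomials, by combining random fillings, an idea taken from \cite{Gro10}, with the Lov\'asz local lemma.

The paper proceeds as follows. Section \ref{sec:1D} treats real and complex scalar ensembles and proves the waist estimate. Section \ref{sec:nD} passes to multi-dimensional ensembles, first with polynomial and then with Lipschitz targets. The appendices state the classical theorems that we use and construct an auxiliary control field.

\section{Input requirements of one-dimensional linear ensemble systems}
\label{sec:1D}
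In this section, we define the input counts and determine the polynomial count for scalar ensembles. Throughout, $K=[0,1]^d$ with $d\geq2$, the spaces $\RR^d$ and $\RR^n$ carry the maximum norm $|\cdot|$, and $\|\cdot\|_\infty$ is the uniform norm. We consider
\begin{equation}
\label{eq:system}
\frac{d}{dt}X(t,\b)=A(\b)X(t,\b)+B(\b)U(t),\qquad X(0,\b)=0,\quad\b\in K,
\end{equation}
where $A\in C(K,\RR^{n\times n})$, the matrix $B\in C(K,\RR^{n\times m})$ has columns $b_1,\dots,b_m$, and $U:[0,T]\to\RR^m$ is piecewise constant. The profiles $X(T,\cdot)$ form the span of the functions $\int_0^se^{tA}b_j\,dt$, $0\leq s\leq T$. By expansion in powers of $s$, a continuous functional annihilates these functions if and only if it annihilates every $A^lb_j$. Hence, for every $T>0$, the uniform closure of the reachable set is \cite{Tri75}
$$\cR(A,B)=\overline{\rm span}\{A^lb_j:\ l\geq0,\ 1\leq j\leq m\}.$$

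\begin{defn}[Input Counts]
Let $P_k$ be the space of real polynomials in $\b$ of total degree at most $k$, and let
$$W=\{f\in C(K,\RR^n):\ \|f\|_\infty\leq1,\ |f(\b)-f(\b')|\leq|\b-\b'|\text{ for all }\b,\b'\in K\}.$$
We denote by $M_k(A)$ the least $m$ such that $(P_k)^n\subset\cR(A,B)$ for some $B\in C(K,\RR^{n\times m})$. We denote by $M(A,\e)$ the least $m$ such that, for some $B\in C(K,\RR^{n\times m})$, every $f\in W$ is at distance less than $\e$ from $\cR(A,B)$.
\end{defn}

To treat real and complex eigenvalues together, let $\FF$ be $\RR$ or $\CC$, and put $r=1$ or $r=2$ accordingly. A scalar ensemble over $\FF$ is a system
\begin{equation}
\label{eq:scalar}
\frac{d}{dt}\xi(t,\b)=a(\b)\xi(t,\b)+\sum_{j=1}^mg_j(\b)u_j(t),
\end{equation}
with $a,g_j\in C(K,\FF)$ and $\FF$-valued inputs. We write $g=(g_1,\dots,g_m)$. The closure $\cR_\FF(a,g)$ of its reachable set from the origin is the uniform closure of the sums $\sum_jp_j(a)g_j$, where the $p_j$ are polynomials over $\FF$.

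\subsection{Ensembles with a coordinate drift}
Write $\b=(x,y)$, where $x\in Q=[0,1]^r$ is regarded as an element of $\FF$ and $y\in[0,1]^{d-r}$. The simplest design lets the drift resolve $x$ and the control fields resolve $y$.

\begin{proposition}
\label{prop:coordinate}
Let $a(\b)=x$, and let $\phi_1,\dots,\phi_N$ be continuous real functions of $y$. There are $m=N+r-1$ control fields such that $\cR_\FF(a,g)$ contains $\sum_j\phi_j(y)f_j(x)$ for all $f_1,\dots,f_N\in C(Q,\FF)$.
\end{proposition}

{\it Proof.} Take $g_j=\phi_j(y)$ for $j\leq N$. If $\FF=\RR$, the Weierstrass theorem gives the claim. If $\FF=\CC$, Lemma \ref{lem:extra} in Appendix \ref{app:extra} provides $w\in C(Q,\CC^N)$ such that the functions $(p_j+p_0w_j)_{j\leq N}$, with $p_0,\dots,p_N$ complex polynomials, are dense in $C(Q,\CC^N)$. Add the field $g_{N+1}=\sum_j\phi_j(y)w_j(x)$. Then
$$\sum_{j\leq N}p_j(a)g_j+p_0(a)g_{N+1}=\sum_{j\leq N}\phi_j(y)\,(p_j+p_0w_j)(x),$$
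and the claim follows. \hfill$\Box$

\begin{example}\rm
For $d=2$, the real ensemble $\frac{d}{dt}\xi=\b_1\xi+\sum_{j=0}^k\b_2^{\,j}u_j$ approximately reaches all of $P_k$ with $k+1$ inputs. No fewer will do for this drift. Indeed, on a segment $\b_1={\rm const}$ every reachable profile is a linear combination of the control fields, while the restriction of $P_k$ has dimension $k+1$.
\end{example}

One might hope that a less regular drift has smaller level sets and needs fewer inputs. We show next that this does not happen.

\subsection{Ensembles with an arbitrary drift}
For $I\subset\{1,\dots,d\}$, let $\pi_I$ be the projection that deletes the coordinates in $I$. For a compact set $Z\subset K$ and $j=1,2$, put
$$\theta_j(Z)=\sum_{|I|=j}{\rm vol}_{d-j}(\pi_IZ),$$
where ${\rm vol}_0$ counts points. The level sets of $a$ are the zero sets of $\eta-a(\b)$. We allow polynomials of higher degree in $\eta$, as these will be needed in Section \ref{sec:nD}.

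\begin{lemma}
\label{lem:waist}
Let $\chi(\eta,\b)$ be a monic polynomial in $\eta$ of degree $\nu\geq1$ with coefficients in $C(K,\FF)$, where $\nu$ is odd if $\FF=\RR$. For $\eta\in\FF$, let $Z_\eta=\{\b\in K:\chi(\eta,\b)=0\}$.
\begin{enumerate}
\item[{\rm(i)}] There is $\eta\in\FF$ with $\theta_r(Z_\eta)\geq1/36$.
\item[{\rm(ii)}] If $\FF=\CC$ and $\theta_1(Z_\eta)=0$ for all $\eta$, then $\theta_2(Z_\eta)>0$ for all $\eta$ in a nonempty open set.
\item[{\rm(iii)}] If $d=r+1$, there are $\eta$ and $i$ such that $\b_i$ takes every value in $[0,1]$ on $Z_\eta$.
\end{enumerate}
\end{lemma}

{\it Proof.} Let $\Sigma\subset\FF$ be an interval or a solid equilateral triangle centered at $0$, so large that $|\chi(\eta,\b)-\eta^\nu|<|\eta|^\nu$ on $\partial\Sigma\times K$. For any continuous $\gamma:\Sigma\to K$, the function $\chi(\eta,\gamma(\eta))$ has opposite signs at the ends of $\Sigma$ if $r=1$, and winding number $\nu$ along $\partial\Sigma$ if $r=2$. It must vanish somewhere, so that
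\begin{equation}
\label{eq:hit}
\gamma(\eta)\in Z_\eta\quad\text{for some }\eta\in\Sigma.
\end{equation}
In each part, we assume the contrary and construct a map that violates \eqref{eq:hit}.

For compact $S\subset\FF$, the set $Z_S=\bigcup_{\eta\in S}Z_\eta$ is compact. As closed balls $S$ shrink to their center $\eta$, the sets $Z_S$ decrease to $Z_\eta$. By compactness their projections decrease to those of $Z_\eta$, and therefore
\begin{equation}
\label{eq:usc}
\theta_j(Z_S)\downarrow\theta_j(Z_\eta).
\end{equation}

(A random map): Subdivide $\Sigma$ regularly into congruent intervals or equilateral triangles, called cells, and order all their vertices. Attach independent uniformly distributed points $\zeta^v\in K$ to the vertices $v$. Suppose that $\eta$ has barycentric coordinates $t_0,\dots,t_j$ in a simplex $\Delta$ of the subdivision with vertices $v_0<\dots<v_j$. Cut $[0,d]$ into consecutive intervals $J_0,\dots,J_j$ of lengths $t_0d,\dots,t_jd$, and set
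$$\gamma_i(\eta)=\sum_{l=0}^j{\rm length}\big(J_l\cap[i-1,i]\big)\,\zeta_i^{v_l},\qquad i=1,\dots,d.$$
These formulas agree on common faces and define a continuous map $\gamma:\Sigma\to K$.

Let $j\in\{1,2\}$. For $|I|=j$, let $\Pi_I$ be the plane on which the coordinates in $I$ are free and each coordinate $i\notin I$ equals $\zeta_i^{v_l}$, where $l$ is the number of elements of $I$ below $i$. Then $\gamma(\Delta)\subset\bigcup_I\Pi_I$. To see this, let $I$ index unit intervals that contain the $j$ cut points. If $j=2$ and both cut points lie in the $i$th interval, use $I=\{i,i+1\}$ or $\{i-1,i\}$. The fixed coordinates of each $\Pi_I$ are independent and uniform. Hence, for every compact $Z\subset K$,
\begin{equation}
\label{eq:prob}
\Pr\big(\gamma(\Delta)\cap Z\neq\varnothing\big)\leq\theta_j(Z).
\end{equation}
A cell shares a vertex with at most $12$ other cells, and $13e<36$. Suppose that each cell is assigned an event of probability at most $1/36$ that depends only on the points attached to its vertices. Then the local lemma (Appendix \ref{app:classical}) gives an outcome in which none of these events occurs.

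(i): Suppose that $\theta_r(Z_\eta)<1/36$ for all $\eta$. By \eqref{eq:usc} and compactness of $\Sigma$, a fine enough subdivision has $\theta_r(Z_\Delta)<1/36$ for every cell $\Delta$. By \eqref{eq:prob} and the local lemma, some outcome satisfies $\gamma(\Delta)\cap Z_\Delta=\varnothing$ for all cells. This contradicts \eqref{eq:hit}.

(ii): Suppose that the points with $\theta_2(Z_\eta)=0$ are dense. Choose the subdivision so that $\theta_1(Z_\Delta)<1/144$ for every triangle $\Delta$. By \eqref{eq:usc}, the interior of $\Delta$ contains a closed disc $S_\Delta$ with $\theta_2(Z_{S_\Delta})<1/144$. Assign to $\Delta$ the event that $\gamma(\partial\Delta)$ meets $Z_\Delta$ or $\gamma(\Delta)$ meets $Z_{S_\Delta}$. Its probability is below $4/144=1/36$, by \eqref{eq:prob} applied to $\Delta$ and its three edges. Fix an outcome in which none of these events occurs.

Radial stretching from the centers of the discs gives a continuous $\rho:\Sigma\to\Sigma$ that maps each $\Delta$ to itself, fixes $\partial\Delta$, and sends $\Delta\setminus S_\Delta$ into $\partial\Delta$. Then $\gamma(\rho(\eta))\notin Z_\eta$, both for $\eta\in S_\Delta$ and for $\eta\in\Delta\setminus S_\Delta$. Thus $\gamma\circ\rho$ violates \eqref{eq:hit}.

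(iii): This part adapts the argument behind Lebesgue's covering lemma. Suppose that, for every $\eta$ and $i$, some hyperplane $\{\b_i=t\}$ with $t\in[0,1]$ misses $Z_\eta$. It then misses $Z_S$ for a small ball $S$ around $\eta$. Cover $\Sigma$ by finitely many closed tiles in $r+1=d$ colors, with tiles of one color disjoint: use alternating intervals if $r=1$, and a three-colored hexagonal tiling if $r=2$. When the tiles are small enough, each tile $H$ of color $i$ has a number $t_H\in[0,1]$ such that $\{\b_i=t_H\}$ misses $Z_H$. By the Tietze theorem, there is a continuous $\gamma_i:\FF\to[0,1]$ equal to $t_H$ on every tile $H$ of color $i$. The map $(\gamma_1,\dots,\gamma_d)$ violates \eqref{eq:hit}. \hfill$\Box$

It follows that the coordinate drift is optimal, and that the extra input used in the complex case cannot be saved.

\begin{theorem}
\label{thm:scalar}
Let $k\geq1$. Among all scalar ensembles \eqref{eq:scalar} over $\FF$ with $P_k\subset\cR_\FF(a,g)$, the least number of inputs is $\binom{k+d-r}{d-r}+r-1$.
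\end{theorem}

{\it Proof.} (Sufficiency): Apply Proposition \ref{prop:coordinate} to the monomials in $y$ of degree at most $k$.

(Necessity): Let $P_k\subset\cR_\FF(a,g)$ and $Z_\eta=a^{-1}(\eta)$. Since $a$ is constant on $Z_\eta$, we have, as in \cite[Theorem 1]{LZT},
\begin{equation}
\label{eq:span}
P_k|_{Z_\eta}\subset{\rm span}_\FF\{g_1|_{Z_\eta},\dots,g_m|_{Z_\eta}\}.
\end{equation}
A nonzero polynomial in $d-j$ variables cannot vanish on a set of positive volume. Therefore
\begin{equation}
\label{eq:dim}
\theta_j(Z_\eta)>0\quad\Longrightarrow\quad m\geq\dim P_k|_{Z_\eta}\geq\binom{k+d-j}{d-j}.
\end{equation}
For $\FF=\RR$, Lemma \ref{lem:waist}(i) completes the proof.

Let $\FF=\CC$, and suppose that $m\leq N=\binom{k+d-2}{d-2}$. Since $k\geq1$, we have $N<\binom{k+d-1}{d-1}$, so \eqref{eq:dim} forces $\theta_1(Z_\eta)=0$ for all $\eta$. By Lemma \ref{lem:waist}(ii), $\theta_2(Z_\eta)>0$ on a nonempty open set $O$. For $\eta\in O$, relations \eqref{eq:span} and \eqref{eq:dim} show that $m=N=\dim P_k|_{Z_\eta}$ and that the $g_j$ are linearly independent on $Z_\eta$. Each monomial $\phi\in P_k$ thus has a unique column $c_\phi(\eta)\in\CC^N$ with $\phi=g\,c_\phi(\eta)$ on $Z_\eta$. Let $C(\eta)$ be the matrix with these columns. It has rank $N$.

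Choose columns of polynomials $p^{(l)}$ with $g\,p^{(l)}(a)\to\phi$ uniformly. By the independence just noted, $p^{(l)}(\eta)\to c_\phi(\eta)$ for every $\eta\in O$. Osgood's theorem (Appendix \ref{app:classical}) then shows that $C$ is holomorphic on some open disc $O'\subset O$. After shrinking $O'$ and reordering the monomials, we may write $C=[C_1\mid C_2]$ with $C_1$ invertible on $O'$.

The kernel of $C(\eta)$ consists of the complex polynomials of degree at most $k$ that vanish on $Z_\eta$. It is nonzero because $\dim P_k>N$. It is invariant under conjugation of coefficients because $Z_\eta\subset\RR^d$. Since this kernel is the graph of $-C_1^{-1}C_2$, the holomorphic matrix $C_1^{-1}C_2$ is real, and hence constant. Consequently, one nonzero polynomial vanishes on all of $a^{-1}(O')$. This is impossible, because $a^{-1}(O')$ is a nonempty relatively open subset of $K$. \hfill$\Box$

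\section{Input requirements of multi-dimensional linear ensemble systems}
\label{sec:nD}
We return to the real system \eqref{eq:system}, with real inputs. From now on,
$$Z_\eta=\{\b\in K:\det(\eta I-A(\b))=0\},\qquad\eta\in\CC.$$
We say that $A$ is of \emph{real type} if $n$ is odd, or if all eigenvalues of all the matrices $A(\b)$ are real.

The optimal drifts are copies of the coordinate drift with disjoint spectra. If $r$ divides $n$, identify $\RR^n$ with $\FF^{n/r}$, and define
$$A_r(\b)={\rm diag}(x+c_1,\dots,x+c_{n/r}),\qquad c_l=2l+(r-1)\ii.$$
Thus $A_1$ is a real diagonal matrix, $A_2$ consists of real $2\times2$ blocks, and both are affine in $\b$.

\begin{lemma}
\label{lem:model}
Let $r$ divide $n$, and let $\phi_1,\dots,\phi_N$ be continuous real functions of $y$. There is a continuous $B$ with $N+r-1$ columns such that $\cR(A_r,B)$ contains $\sum_j\phi_j(y)f_j(x)$ for all $f_j\in C(Q,\RR^n)$.
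\end{lemma}

{\it Proof.} Take $g$ from Proposition \ref{prop:coordinate}, and let $b_j=(g_j,\dots,g_j)'\in\FF^{n/r}$. It suffices to show that, given polynomials $p_1,\dots,p_{n/r}$ over $\FF$, a single real polynomial $p$ can make every $p(x+c_l)$ uniformly close to $p_l(x)$ on $Q$. For then each coordinate of $\FF^{n/r}$ can be steered through $\cR_\FF(a,g)$ independently of the others.

For $r=1$, use the Weierstrass theorem on the disjoint intervals $Q+c_l$. For $r=2$, the squares $Q+c_l$ and their mirror images in the real axis are pairwise disjoint. Define $F(z)=p_l(z-c_l)$ near $Q+c_l$, and extend it by $F(\bar z)=\overline{F(z)}$. By Runge's theorem, a polynomial $\tilde p$ approximates $F$ on all these squares. So does the real polynomial $\frac12\big(\tilde p(z)+\overline{\tilde p(\bar z)}\big)$. \hfill$\Box$

\subsection{Ensembles with polynomial targets}
A polynomial is determined by its values on any subcube. We may therefore work locally, where a scalar ensemble can be extracted from \eqref{eq:system}.

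\begin{theorem}
\label{thm:poly}
Let $d\geq2$ and $k,n\geq1$. Then
$$\min_{A\in C(K,\RR^{n\times n})}M_k(A)=
\begin{cases}
\binom{k+d-1}{d-1}, & \text{if $n$ is odd},\\
\binom{k+d-2}{d-2}+1, & \text{if $n$ is even}.
\end{cases}$$
The minimum over drifts with real eigenvalues is $\binom{k+d-1}{d-1}$ for every $n$.
\end{theorem}

{\it Proof.} (Sufficiency): Apply Lemma \ref{lem:model} to the monomials in $y$ of degree at most $k$.

(Necessity): Let $(P_k)^n\subset\cR(A,B)$. Choose a point of $K$ at which the number of distinct eigenvalues is largest, and take small disjoint discs centered at these eigenvalues. For nearby $\b$, each disc contains at least one, and hence exactly one, distinct eigenvalue of $A(\b)$. This gives a continuous eigenvalue $a(\b)$. If $A$ is of real type, we use a disc with a real center, and then $a$ is real because the spectrum is invariant under conjugation.

The rank of $aI-A$ is constant on the nonempty open set where it is largest. On a small closed cube $K'$ in this set, there is thus a continuous row $v$ with $vA=av$, normalized so that one entry $v_i$ is identically $1$. It can be taken real if $a$ is real. Let $e_i$ be the $i$th standard basis vector. For $\phi\in P_k$, the profile $\phi e_i$ is a uniform limit of sums $\sum_jp_j(A)b_j$. Multiplying by $v$ shows that $\phi$ is a uniform limit on $K'$ of sums $\sum_jp_j(a)\,vb_j$. Rescale $K'$ to $K$, which preserves $P_k$, and apply Theorem \ref{thm:scalar} to $(a,vB)$. The bound for $\FF=\CC$ applies to every $A$, and the bound for $\FF=\RR$ applies when $A$ is of real type. \hfill$\Box$

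For instance, with three parameters and targets of degree $10$, the minimum is $66$ inputs in every odd dimension and $12$ in every even dimension. The control matrix constructed in the even case is only known to be continuous, so the value $2$ for $d=2$ is consistent with \cite{Chen}.

\subsection{Ensembles with Lipschitz targets}
The local reduction does not suffice at a fixed accuracy, because $K'$ may be much smaller than $\e$. We work with the sets $Z_\eta$ directly.

\subsubsection{Prescribed system matrix}
Let $\kappa(A,\delta)$ be the largest number of points, at pairwise distances at least $\delta$, that lie in a single set $Z_\eta$. This is the cardinality $\kappa(\eta)$ of \cite{LZT}, measured at resolution $\delta$ and maximized over $\eta$.

\begin{theorem}
\label{thm:fixed}
For every $A\in C(K,\RR^{n\times n})$ and $0<\e\leq1/2$,
$$\kappa(A,2\e)\ \leq\ M(A,\e)\ \leq\ 6^{d+1}n\,\kappa(A,2\e).$$
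\end{theorem}

The lower bound combines the Gramian of \cite{LZT} with the bump functions familiar from the theory of widths \cite{Lor}. The upper bound lets components with disjoint spectra share an input, as in the parallel connection theorem of \cite{DS21}.

{\it Proof.} Write $\kappa=\kappa(A,2\e)$.

(Necessity): Take $\b^1,\dots,\b^\kappa\in Z_\eta$ at pairwise distances at least $2\e$, and nonzero complex rows $v_j$ with $v_jA(\b^j)=\eta v_j$. If $m<\kappa$, the rows $v_jB(\b^j)$ of the Gramian satisfy a nontrivial relation $\sum_jc_jv_jB(\b^j)=0$. Multiplying by $\eta^l$ gives the same relation with $A^lB$ in place of $B$. Taking real or imaginary parts, we obtain real rows $\omega_j$, not all zero, with
$$\sum_j\omega_jf(\b^j)=0\qquad\text{for all }f\in\cR(A,B).$$
Let $s_j$ be the column of signs of the entries of $\omega_j$, and put
$$f^*(\b)=\sum_j\max\{\e-|\b-\b^j|,0\}\,s_j.$$
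The summands are $1$-Lipschitz and vanish outside disjoint open balls, so $f^*\in W$. For $f\in\cR(A,B)$,
$$\e\sum_j\|\omega_j\|_1=\sum_j\omega_j(f^*-f)(\b^j)\leq\|f^*-f\|_\infty\sum_j\|\omega_j\|_1.$$
Hence $f^*$ is at distance at least $\e$ from $\cR(A,B)$.

(Sufficiency): Let $\ell=\lfloor1/(2\e)\rfloor+1$, so that $\e\leq1/\ell<2\e$. Divide $K$ into $\ell^d$ equal cubes with centers $\b^\alpha$. Take a continuous partition of unity $\{\phi_\alpha\}$ with the support of $\phi_\alpha$ in the open $\e$-ball around $\b^\alpha$. Every $f\in W$ is at distance less than $\e$ from $\sum_\alpha\phi_\alpha f(\b^\alpha)$. It therefore suffices to make all the profiles $\phi_\alpha e_i$ belong to $\cR(A,B)$.

If the support of $\phi_\alpha$ meets $Z_\eta$, then $\b^\alpha$ is at distance less than $3\e$ from a point of any fixed maximal $2\e$-separated subset of $Z_\eta$. An open ball of radius $3\e$ contains at most $6^d$ centers. Thus each $\eta$ lies in at most $6^d\kappa$ of the compact sets
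$$\Lambda_\alpha=\{\eta\in\CC:Z_\eta\cap{\rm supp}\,\phi_\alpha\neq\varnothing\}.$$
By compactness, every set of small enough diameter meets at most $6^d\kappa$ of them. Take a three-colored hexagonal tiling of $\CC$, enlarge the closed tiles slightly so that tiles of one color remain disjoint, and keep the finitely many that meet $\bigcup_\alpha\Lambda_\alpha$. With a fine enough tiling, each enlarged tile $H$ meets at most $6^d\kappa$ of the $\Lambda_\alpha$.

We next construct $E_H\in C(K,\CC^{n\times n})$ with $\sum_HE_H=I$, such that $E_H(\b)=0$ whenever $A(\b)$ has no eigenvalue in $H$, and
\begin{equation}
\label{eq:local}
\|p(A)E_H\|_\infty\leq C_H\max_H|p|\qquad\text{for all complex polynomials }p.
\end{equation}
Given $\b_0\in K$, surround the distinct eigenvalues of $A(\b_0)$ by small disjoint closed discs $D$, and assign each disc to a tile containing it. On a compact neighborhood of $\b_0$, the spectrum stays in the interiors of these discs. There the Riesz projections $\frac1{2\pi\ii}\oint_{\partial D}(zI-A(\b))^{-1}dz$ are continuous and sum to $I$. Multiply them by the members of a finite partition of unity subordinate to such neighborhoods, and let $E_H$ be the sum of the terms assigned to $H$. A projection vanishes when its disc contains no eigenvalue. Multiplying it by $p(A)$ inserts $p(z)$ in the integral, which proves \eqref{eq:local}.

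For each $H$, at most $N=6^dn\kappa$ of the functions $E_H\phi_\alpha e_i$ are nonzero. List them as $f_{H,1},\dots,f_{H,N}$, padded with zeros, and set
$$h_{c,j}=\sum_{H\text{ of color }c}f_{H,j},\qquad c=1,2,3,\quad j=1,\dots,N.$$
Let the $6N$ columns of $B$ be the real and imaginary parts of the $h_{c,j}$. Fix a tile $H$ of color $c$. By Runge's theorem, there are polynomials $p_l$ that converge uniformly to $1$ on $H$ and to $0$ on the other tiles of that color. By \eqref{eq:local}, $p_l(A)h_{c,j}\to f_{H,j}$ uniformly, so $f_{H,j}\in\cR(A,B)+\ii\cR(A,B)$. It follows that the real profile $\phi_\alpha e_i=\sum_HE_H\phi_\alpha e_i$ belongs to $\cR(A,B)$. \hfill$\Box$

\begin{example}\rm
\label{ex:oscillator}
Consider oscillators whose mass $\b_1>0$, damping $\b_2$, and stiffness $\b_3$ range over a box, which we identify affinely with $K$. The drift is
$$A(\b)=\left[\begin{array}{cc}0&1\\-\b_3/\b_1&-\b_2/\b_1\end{array}\right],$$
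and $Z_\eta$ is defined by $\b_1\eta^2+\b_2\eta+\b_3=0$. This equation describes a plane for real $\eta$ and a line for nonreal $\eta$. By Theorem \ref{thm:fixed}, $M(A,\e)$ has order $\e^{-1}$ if all members are underdamped, and order $\e^{-2}$ as soon as one member is overdamped.
\end{example}

\begin{remark}\rm
The factor $n$ in Theorem \ref{thm:fixed} cannot be removed. If $A=aI$, every nonzero row is a left eigenvector, and the necessity argument with $n$ independent rows at each point gives $M(A,\e)\geq n\kappa(A,2\e)$. Also, $M(A,\e)$ is always attained by a polynomial control matrix. Indeed, $W$ is compact, so finitely many controls serve all targets with error at most some $\e'<\e$. The same controls give error less than $\e$ after a small uniform perturbation of $B$.
\end{remark}

\subsubsection{Optimal system matrix}
Theorem \ref{thm:fixed} turns the design of the drift into the problem of making all the sets $Z_\eta$ small. Lemma \ref{lem:waist} says how small they can be.

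\begin{theorem}
\label{thm:lip}
Let $d\geq2$, $0<\e\leq1/2$, and $\ell=\lfloor1/(2\e)\rfloor+1$.
\begin{enumerate}
\item[{\rm(i)}] Every $A\in C(K,\RR^{n\times n})$ of real type satisfies
$$M(A,\e)\geq\frac{(2\e)^{-(d-1)}}{36\,d},$$
and $M(A_1,\e)\leq\ell^{\,d-1}$ for every $n$. If $d=2$, the minimum over drifts of real type is exactly $\ell$.
\item[{\rm(ii)}] Every $A\in C(K,\RR^{n\times n})$ satisfies
$$M(A,\e)\geq\frac{(2\e)^{-(d-2)}}{18\,d(d-1)},$$
and $M(A_2,\e)\leq\ell^{\,d-2}+1$ for every even $n$. If $d=3$ and $n$ is even, the minimum over all drifts is $\ell$ or $\ell+1$.
\end{enumerate}
\end{theorem}

{\it Proof.} Let $r=1$ in (i) and $r=2$ in (ii).

(Necessity): Apply Lemma \ref{lem:waist} to $\chi=\det(\eta I-A(\b))$, except when $r=1$ and $n$ is even. In that case the spectrum is real and its largest element $\lambda(\b)$ is continuous, so we use $\chi=\eta-\lambda(\b)$, whose zero sets lie in the $Z_\eta$. In every case we obtain $\eta$ and $I$, with $|I|=r$, such that
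$$V={\rm vol}_{d-r}(\pi_IZ_\eta)\geq\frac1{36\binom dr}.$$
Averaging over translations shows that some translate of the lattice $2\e\mathbb{Z}^{d-r}$ has at least $V(2\e)^{-(d-r)}$ points in $\pi_IZ_\eta$. One preimage of each gives a $2\e$-separated subset of $Z_\eta$, and Theorem \ref{thm:fixed} yields the two displayed bounds. If $d=r+1$, Lemma \ref{lem:waist}(iii) provides points of one set $Z_\eta$ whose $i$th coordinates are $0,2\e,\dots,2\e(\ell-1)$. Hence $M(A,\e)\geq\ell$.

(Sufficiency): Divide $[0,1]^{d-r}$ into $N=\ell^{\,d-r}$ equal cubes with centers $y^j$. Take a continuous partition of unity $\{\phi_j\}$ supported in the open $\e$-balls around these centers. Each $f\in W$ is at distance less than $\e$ from $\sum_j\phi_j(y)f(x,y^j)$. By Lemma \ref{lem:model}, all such profiles lie in $\cR(A_r,B)$ for one matrix $B$ with $N+r-1$ columns. \hfill$\Box$

In particular, the underdamped oscillators of Example \ref{ex:oscillator} have the optimal order among all three-parameter ensembles. Adjoining one more state to be controlled, with any continuous dynamics and coupling, raises their requirement from order $\e^{-1}$ to at least $\e^{-2}/432$.

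\begin{remark}[Other Norms]\rm
An extension of the separation method to $L^p$ spaces is proposed in \cite{LZT}. The lower bounds of Theorem \ref{thm:lip} do not carry over to the $L^p$ norm with $p<\infty$. Take $n=m=1$ and $B=1$, and let the continuous drift $a$ take distinct constant values on the slightly shrunken cubes of a fine grid. Then $\cR(a,1)$ contains $h\circ a$ for every continuous $h$. For $f\in W$, choose $|h|\leq1$ so that $h\circ a$ agrees with $f$ at the centers of the cubes. The error is at most the mesh size on the shrunken cubes, and at most $2$ on the remaining set, whose measure can be made arbitrarily small. So any prescribed $L^p$ accuracy on $W$ is achieved with one input and a suitable drift.
\end{remark}

\section{Conclusion}
We have measured how far the separation of points can be carried in continuous time-invariant linear ensembles indexed by a cube. The optimal number of inputs was found exactly for polynomial targets, and up to a factor depending only on $d$ for Lipschitz targets. In both cases the drift accounts for one parameter if the state dimension is odd or the spectrum is real, and for at best two otherwise. For Lipschitz targets, we have not determined the best constant when $d>r+1$, nor which of the two values occurs when $d=3$ and $n$ is even. The constructions place no bound on the size of the controls, and the input count under an energy constraint is a separate question.

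\appendices
\section{Classical Theorems}
\label{app:classical}

\begin{theorem}[Runge; see \cite{Rud}]
Let $S\subset\CC$ be compact with connected complement, for example a finite union of disjoint compact convex sets. Every function holomorphic near $S$ is a uniform limit on $S$ of polynomials.
\end{theorem}

\begin{theorem}[Osgood \cite{Osg}]
If a sequence of holomorphic functions converges at every point of an open set $O\subset\CC$, then its limit is holomorphic on a dense open subset of $O$.
\end{theorem}

\begin{theorem}[Lov\'asz Local Lemma; see \cite{AS}]
Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\leq1$, then with positive probability none of them occurs.
\end{theorem}

\section{Construction of the Extra Control Field in Proposition \ref{prop:coordinate}}
\label{app:extra}
The following lemma belongs to the theory of cyclic sets of multiplication operators; compare \cite{Bram,Atz}. We claim no novelty for the case $N=1$, and we include a proof for all $N$.

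\begin{lemma}
\label{lem:extra}
Let $Q=[0,1]^2\subset\CC$. For each $N$, there is $w\in C(Q,\CC^N)$ such that the set $\{p+p_0w:\ p\in\CC[z]^N,\ p_0\in\CC[z]\}$ is dense in $C(Q,\CC^N)$.
\end{lemma}

{\it Proof.} Let $Q'=[-1,2]^2$. For bounded measurable $h:Q'\to\CC^N$, define the Cauchy transform
$$(\cC h)(z)=\frac1\pi\int_{Q'}\frac{h(\zeta)}{z-\zeta}\,d{\rm vol}_2(\zeta),\qquad z\in Q.$$
We use three facts.
\begin{enumerate}
\item[(a)] The map $z\mapsto(z-\cdot)^{-1}$ is continuous from $Q$ to $L^1(Q')$, and so has compact range. Hence $\cC h$ is continuous, and bounded weak-$*$ convergence of $h$ implies uniform convergence of $\cC h$.
\item[(b)] For a polynomial $p_0$, the difference $p_0\,\cC h-\cC(p_0h)$ is a polynomial, because $(p_0(z)-p_0(\zeta))/(z-\zeta)$ is one.
\item[(c)] Let $\mathcal{D}$ consist of the smooth $\CC^N$-valued functions with compact support in the interior of $Q'$. By the Cauchy--Pompeiu formula, $f=\cC(\bar\partial f)$ on $Q$ for $f\in\mathcal{D}$. The restrictions of these functions are dense in $C(Q,\CC^N)$.
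\end{enumerate}

For $f\in\mathcal{D}$ and $\tau>0$, let $G(f,\tau)$ be the set of those $w$ for which $\|p+p_0w-f\|_\infty<\tau$ on $Q$ for some $p$ and $p_0$. This set is open. We show that it is dense by approximating an arbitrary $w^0\in\mathcal{D}$.

Cut $Q'$ into $4L$ closed vertical strips of equal width, numbered consecutively. Let $S_0$ and $S_2$ be the unions of the strips with numbers congruent to $0$ and $2$ modulo $4$. As $L\to\infty$, both $4\cdot\mathbf{1}_{S_0}$ and $4\cdot\mathbf{1}_{S_2}$ tend weak-$*$ to $1$. By (a) and (c), we can fix $L$ so that $\cC(4\cdot\mathbf{1}_{S_0}\bar\partial w^0)$ is as close to $w^0$ as we wish, and $\cC(4\cdot\mathbf{1}_{S_2}\bar\partial f)$ is within $\tau/2$ of $f$. Put
$$h=4\cdot\mathbf{1}_{S_0}\bar\partial w^0+4t\cdot\mathbf{1}_{S_2}\bar\partial f,\qquad w=\cC h,$$
with $t>0$ so small that $w$ is still close to $w^0$. By Runge's theorem, there are polynomials $p_0$ arbitrarily close to $0$ on $S_0$ and to $1/t$ on $S_2$. For a suitable one, $\cC(p_0h)$ is at distance less than $\tau$ from $f$. By (b), $\cC(p_0h)$ has the form $p+p_0w$, so $w\in G(f,\tau)$.

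Finally, let $f$ range over a countable subset of $\mathcal{D}$ whose restrictions are dense, and let $\tau=1,\frac12,\frac13,\dots$. By the Baire category theorem, the sets $G(f,\tau)$ have a common element $w$, which has the required property. \hfill$\Box$

\end{document}
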